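# Measuring Reusability: When Online Matching with Large Inventories Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much reward an online policy must lose, for a given usage distribution, when it matches reusable resources to adversarial requests. Time is discrete, each period brings a batch of requests, rewards depend on the resource, and the usage distributions are known. For every distribution of the usage duration $D$, we show that the optimal competitive ratio in the large-inventory limit lies between $1-4\sqrt2\,\kappa$ and $1-\kappa/8$, where

$$\kappa=\sup_{n\ge1}\frac{n\Pr(D>n)}{\mathbb E[\min(D,n)]}.$$

Our policy solves one linear program per period and uses its past shadow prices in place of the unknown future ones. The loss of the greedy policy is instead of order $1-1/\mathbb E[D]$. As a result, there are distributions for which greedy is at most $1/2$-competitive while our policy is arbitrarily close to the clairvoyant.

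In the same limit, we find the exact optimal ratio for geometric durations with any return probability $p\in(0,1)$. It is $1-1/e+\Theta(\sqrt p)$ for small $p$. We also show that every distribution with finite mean admits a ratio above $1-1/e$. Our guarantees also hold with one request per period, while our impossibility results for general policies use batches. Finally, we give a counterexample to the bound $1/(2-p)$ that Baek and Wang state for greedy under general durations with $\Pr(D=1)=p$.

## 1. Introduction

In online bipartite matching, requests must be assigned to compatible resources without knowledge of later requests. When resources are consumed, the optimal competitive ratio is $1-1/e$, even with large inventories. Many resources, such as servers, vehicles and rooms, come back after use. Goyal et al. (2025) showed that, with large inventories, $1-1/e$ remains achievable for arbitrary usage distributions. Their result is tight because one admissible distribution never returns the resource. It leaves open what is achievable for the distribution that a platform actually faces.

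Baek and Wang (2023) proposed that returns should make the problem easier, and that guarantees should improve with a *degree of reusability*. They measured this degree by the probability $p$ of a return after one period. For the policy $\mathsf{Greedy}$, which maximizes immediate reward, they proved the tight ratio $(1+p)/2$ for geometric durations and stated the ratio $1/(2-p)$ for general durations. They asked what happens for general distributions, and whether other policies can do better.

We determine, up to a constant factor, the loss of the best policy and the loss of $\mathsf{Greedy}$ for every usage distribution. Our model extends theirs by allowing several units of each resource and several requests per period. The two losses turn out to depend on different features of the distribution, and $p$ determines neither.

**Our Results.** Let $\Gamma(F)$ be the optimal large-inventory competitive ratio when durations have distribution $F$. Our main result is that

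$$1-\Gamma(F)=\Theta(\kappa(F))$$

with universal constants and no assumption on $F$ (Theorem 1). To interpret $\kappa$, observe a unit for $n$ periods from the time it is matched. The ratio $n\Pr(D>n)/\mathbb E[\min(D,n)]$ is the share of its expected busy time that comes from uses outlasting the observation. Near-optimal online matching is possible exactly when this share is small at every time scale. For geometric durations $1-\kappa=p$, so $1-\kappa$ extends the parameter of Baek and Wang beyond that case.

Two further results cover cases where $\kappa$ is not small. We compute $\Gamma(F)$ exactly for geometric $F$ (Theorem 2), and we show that $\Gamma(F)>1-1/e$ whenever $F$ has finite mean (Theorem 3).

The loss of $\mathsf{Greedy}$ is $\Theta(1-1/\mathbb E[D])$, both in our model and in that of Baek and Wang (Theorem 4). This can be far larger than $\kappa$. If $\Pr(D>n)=\delta/n$, then with large inventories our policy loses at most $6\delta$, while $\mathsf{Greedy}$ can lose one half.

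**Proof Idea.** In the offline linear program, the correct price of a resource is a weighted sum of its *future* shadow prices. The weights are the probabilities that a unit matched now is still in use. Our policy applies the same weights to its *past* shadow prices. This replaces a triangular Toeplitz matrix by its transpose, so the loss is controlled by the antisymmetric part of that matrix.

A Fourier estimate shows that the antisymmetric part is at most $O(\kappa)$ times the symmetric part. The inventory constraints bound the symmetric part by the rewards. An adversary can therefore make the past misleading in a given period, but the total effect is an $O(\kappa)$ fraction of the optimum.

### 1.1 Related Literature

The ratio $1-1/e$ for non-reusable resources is due to Karp et al. (1990), with extensions to budgets by Mehta et al. (2007) and to vertex weights by Aggarwal et al. (2011). Feng and Niazadeh (2022) found the optimal fractional ratio $1-(1-1/k)^k$ when non-reusable resources face $k$ batches. Theorem 2 is a counterpart with returns and an unbounded number of batches. As in their work, the policy solves a convex program for each batch, and the hard instance is a batched form of the classical nested one.

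For reusable resources, Gong et al. (2022) proved that $\mathsf{Greedy}$ is $1/2$-competitive. With large inventories, $1-1/e$ was obtained by Feng et al. (2021) for deterministic durations and by Goyal et al. (2025) in general. We follow Goyal et al. in computing a fluid allocation and sampling from it.

With unit inventories and a common deterministic duration $d$, Delong et al. (2024) obtained $0.589$, and Cheng (2026) obtained $1-1/e$. With one request per period, Cheng also obtains $1-1/e+2^{-21}/d^2$, and $3/4$ for $d=2$. Bei et al. (2026) beat $1/2$ for unit inventories and arbitrary distributions. Chowdhury (2026) found the optimal deterministic ratio for fixed durations at each inventory level. To our knowledge, no earlier work identifies the distributions that permit a ratio close to one.

We borrow several tools. Bid-price control is classical (Talluri and van Ryzin 1998). Lemma 2 is a *sector condition*, a notion from the theory of non-symmetric Dirichlet forms (Ma and Röckner 1992). Its proof splits a trigonometric sum in the manner of Chaundy and Jolliffe (1916). The policies behind Theorems 2 and 3 sell just enough to remain competitive if the input stops, an idea from one-way trading (El-Yaniv et al. 2001, Lin et al. 2019).

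## 2. Model and Results

There are $N$ resources. Resource $i$ has $c_i$ units, a reward $r_i>0$, and a usage distribution $F_i$ on $\{1,2,\dots\}\cup\{\infty\}$. In each period $t=1,\dots,T$, a finite and possibly empty batch of requests arrives together with its edges. The policy matches some of these requests to distinct available units of adjacent resources. A unit of resource $i$ matched in period $t$ earns $r_i$ and returns at the start of period $t+D$, where $D\sim F_i$ is drawn independently after the decision.

The batches and $T$ are fixed in advance by an adversary. An online policy may randomize. It knows the resources and their distributions, but neither $T$ nor the future batches. The benchmark $\mathsf{OPT}$ is the expected reward of the best policy that knows all batches but cannot foresee durations. The policy $\mathsf{Greedy}$ picks a maximum-reward matching in each period.

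An instance is *sequential* if each batch has at most one request. The model of Baek and Wang consists of the sequential instances with all $c_i=1$.

Let $\Gamma_c(F)$ be the supremum of the competitive ratios of online policies on instances with $F_i=F$ and $c_i\ge c$ for all $i$. Let $G_c(F)$ be the competitive ratio of $\mathsf{Greedy}$ on those instances. Both are nondecreasing in $c$, and we denote their limits by $\Gamma(F)$ and $G(F)$. For $D\sim F$, write

$$S_n=\Pr(D>n),\qquad m_n=\mathbb E[\min(D,n)]=\sum_{j=0}^{n-1}S_j,\qquad \kappa(F)=\sup_{n\ge1}\frac{nS_n}{m_n}\in[0,1].$$

For the geometric distribution with return probability $p$, we have $S_n=q^n$ with $q=1-p$. Since $m_n\ge nq^{n-1}$, with equality at $n=1$, it has $\kappa=q$.

**Fluid allocations.** Given $F$, let $K$ be the $T\times T$ matrix defined by

$$(Kx)_t=\sum_{s\le t}S_{t-s}x_s .$$

We write $K_i$ and $S^i$ for the objects associated with $F_i$. Let $\mathcal P_t\subset\mathbb R_+^N$ be the polytope of vectors $(\sum_jz_{ij})_i$, where $j$ ranges over batch $t$, and $z\ge0$ is supported on the edges and satisfies $\sum_iz_{ij}\le1$. This polytope ignores inventory and is closed under decreasing coordinates.

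A *fluid allocation* chooses $(x_{it})_i\in\mathcal P_t$ for each $t$ so that $K_ix_i\le c_i\mathbf 1$ for every $i$. Its value is $\sum_{i,t}r_ix_{it}$, and $\mathsf{LP}$ denotes the largest value. Put $\eta_c=2\sqrt{(\ln c)/c}$. Lemma 1 below rounds a fluid allocation online, losing at most a fraction $\eta_c$ when all inventories are at least $c\ge3$.

**The policy $\mathsf{Reflect}$.** The policy maintains a fluid allocation $x$ and shadow prices $w\ge0$. In period $t$ it does the following.

1. Compute the inherited prices $\bar g_{it}=\sum_{s<t}S^i_{t-s}w_{is}$.
2. Choose $(x_{it})_i\in\mathcal P_t$ to maximize $\sum_ir_i(1-\bar g_{it})x_{it}$ subject to
$$x_{it}\le c_i-\sum_{s<t}S^i_{t-s}x_{is}\qquad\text{for all }i.\tag{1}$$
3. Let $(r_iw_{it})_i$ be optimal dual multipliers of (1). If $w_{it}>1-\bar g_{it}$, lower it to $1-\bar g_{it}$.
4. Round the allocation as in Lemma 1.

### 2.1 Results

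**Theorem 1.**

*(a) On every instance with $c=\min_ic_i\ge3$ and $\kappa=\max_i\kappa(F_i)$,*
$$\mathsf{Reflect}\ge\big(1-4\sqrt2\,\kappa-\eta_c\big)\,\mathsf{OPT}.$$

*(b) For every distribution $F$,*
$$\frac{\kappa(F)}8\;\le\;1-\Gamma(F)\;\le\;4\sqrt2\,\kappa(F).$$

Part (a) does not depend on the horizon, the number of resources or the spread of the rewards. The left inequality in (b) needs only two resources with equal rewards.

For geometric durations we can determine the ratio exactly. Given $p\in(0,1)$ and $q=1-p$, let $k\ge1$ maximize $(q+\dots+q^k)/(k+1)$, and let $L$ be the maximum. Define

$$\lambda(p)=L^{k+1}q^{-k(k+1)/2}.$$

**Theorem 2.** *For every $p\in(0,1)$,*
$$\Gamma(\mathrm{Geometric}(p))=1-\lambda(p).$$
*The ratio $1-\lambda(p)-\eta_c$ is achievable whenever all inventories are at least $c\ge3$ and all durations are geometric with parameters $p_i\in[p,1)$. As $p\to0$,*
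$$1-\lambda(p)=1-\frac1e+\frac{2\sqrt2}{3e}\sqrt p+O(p).$$

At $p=0.01$, $0.1$, $0.25$ and $0.5$, the optimal ratios are approximately $0.666$, $0.739$, $0.802$ and $0.875$. The corresponding values of $(1+p)/2$ are $0.505$, $0.55$, $0.625$ and $0.75$.

**Theorem 3.** *If $F$ has finite mean, then $\Gamma(F)>1-1/e$.*

We next turn to $\mathsf{Greedy}$, with the convention $1/\infty=0$.

**Theorem 4.** *Suppose that all resources have distribution $F$, with mean $\mu\in[1,\infty]$.*

*(a) On every instance, $\mathsf{Greedy}\ge\mathsf{OPT}/\mu$.*

*(b) We have $G(F)\le(1+\mu^{-1/2})/2$. Hence $\frac14(1-1/\mu)\le1-G(F)\le1-1/\mu$.*

*(c) On sequential instances with unit inventories, the competitive ratio of $\mathsf{Greedy}$ is at most $1-\frac1{10}(1-1/\mu)$.*

*(d) If $\mu=\infty$, its competitive ratio on sequential instances with all inventories at least $c\ge3$ is at most $3/(4-2\eta_c)$.*

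**Example 1 (separation).** Let $S_n=\delta/n$ for $n\ge1$, where $\delta\in(0,1)$. Every unit returns almost surely, $\kappa=\delta$, and $\mu=\infty$. In the large-inventory limit, $\mathsf{Reflect}$ has ratio at least $1-4\sqrt2\,\delta$. The ratio of $\mathsf{Greedy}$ is at most $1/2$, and it is at most $3/4$ even on sequential instances.

Theorem 4(c) conflicts with Theorem 1 of Baek and Wang (2023), which states the ratio $1/(2-p)$ for $p=\min_i\Pr(D_i=1)$. The next example shows directly that this statement fails for every $p\in(0,1)$. Its distribution corresponds to matching with stochastic rewards (Mehta and Panigrahi 2012).

**Example 2 (counterexample).** Let $D=1$ with probability $p$ and $D=\infty$ otherwise, and put $\ell=\lfloor n/(1-p)\rfloor$. Take $n$ good resources with reward $1+\delta$ and $\ell$ others with reward $1$, each with one unit. Requests arrive one per period. The first $\ell$ are adjacent to all resources, and the next $\ell$ only to the good ones.

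Let $X$ be the number of matches that the good resources can supply before all are gone. It is a sum of $n$ independent geometric variables with mean $1/(1-p)$, so $X/\ell\to1$ in probability. $\mathsf{Greedy}$ makes $\max\{\ell,\min(X,2\ell)\}$ matches. Saving the good resources for the second half gives $\ell+\min(X,\ell)$ matches. As $n\to\infty$ and $\delta\to0$, the ratio tends to $1/2$.

The proof of Baek and Wang hands the clairvoyant the duration most recently drawn by $\mathsf{Greedy}$. In this example that duration is infinite for almost all good resources at the start of the second half, so it does not have distribution $F$. Their theorem for geometric durations uses a different coupling and is unaffected.

## 3. Proofs

The three policies share a rounding step and a decomposition of the loss. The rounding step is standard.

**Lemma 1.** *The expected numbers of matches of any policy, including the clairvoyant, form a fluid allocation. Conversely, if $c=\min_ic_i\ge3$, a deterministic fluid allocation revealed period by period can be rounded online so as to earn at least $1-\eta_c$ times its value. In particular, $(1-\eta_c)\mathsf{LP}\le\mathsf{OPT}\le\mathsf{LP}$.*

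Say that prices $g_{it}$ *support* a fluid allocation $x$ if, for every $t$, the vector $(x_{it})_i$ maximizes $\sum_ir_i(1-g_{it})x_{it}$ over $\mathcal P_t$. Let $\mathsf{VAL}$ be the value of such an allocation, and let $y$ attain $\mathsf{LP}$. Then $\sum_{i,t}r_i(1-g_{it})(y_{it}-x_{it})\le0$, which gives

$$\mathsf{LP}\le\mathsf{VAL}+\mathsf{LOST},\qquad \mathsf{LOST}:=\sum_ir_i\langle y_i-x_i,\,g_i\rangle.\tag{2}$$

The following propositions bound $\mathsf{LOST}$.

**Proposition 1.** *Suppose that $\varepsilon=2\sqrt2\max_i\kappa(F_i)\le1/2$. The fluid allocation of $\mathsf{Reflect}$ has supporting prices with*
$$\mathsf{LOST}\le\frac{\varepsilon}{1+\varepsilon}\mathsf{LP}+\frac{\varepsilon}{1-\varepsilon}\mathsf{VAL}.$$

**Proposition 2.** *If the durations are geometric with parameters $p_i\in[p,1)$, one can construct online a fluid allocation and supporting prices with $\mathsf{LOST}\le\lambda(p)\,\mathsf{LP}$.*

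**Proposition 3.** *For every $F$ with finite mean there is $\lambda<1/e$ such that, when all $F_i=F$, one can construct online a fluid allocation and supporting prices with $\mathsf{LOST}\le\lambda\,\mathsf{LP}$.*

Proposition 1 and (2) give

$$\mathsf{VAL}\ge\frac{1-\varepsilon}{1+\varepsilon}\mathsf{LP}\ge(1-2\varepsilon)\mathsf{LP}.$$

With Lemma 1, this proves Theorem 1(a) and the right inequality of Theorem 1(b). Both are trivial when $\varepsilon>1/2$. In the same way, Proposition 2 gives the guarantee in Theorem 2, and Proposition 3 gives Theorem 3.

Our negative results use random instances. A policy that is $\gamma$-competitive on every instance earns at least $\gamma\,\mathbb E[\mathsf{OPT}]$ on a random one, so it suffices to bound a ratio of expectations.

### 3.1 Proof of Lemma 1

A match made in period $s$ occupies its unit in period $t\ge s$ with probability $S^i_{t-s}$, independently of the decision to make it. At most $c_i$ units are occupied at once. Taking expectations proves the first statement.

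For the second, put $\eta=\eta_c/2<1$, and let $z$ be the edge variables of the allocation. Independently for each request $j$, make a proposal to resource $i$ with probability $(1-\eta)z_{ij}$, and no proposal with the remaining probability. Accept a proposal if a unit is free. For the analysis, give every proposal an independent duration, whether or not it is accepted.

A proposal of $j$ to $i$ in period $t$ is rejected only if $Z\ge c_i$. Here $Z$ counts the other proposals to $i$ made in periods $s\le t$ with duration greater than $t-s$. This is a sum of independent Bernoulli variables, it is independent of the proposal of $j$, and $\mathbb EZ\le(1-\eta)c_i$. Therefore

$$\Pr(Z\ge c_i)\le(1-\eta)^{c_i}\,\mathbb E\big[(1-\eta)^{-Z}\big]\le\big((1-\eta)e^{\eta}\big)^{c_i}\le e^{-c\eta^2/2}=c^{-1/2}\le\eta .$$

Each edge is thus matched with probability at least $(1-\eta)^2z_{ij}\ge(1-\eta_c)z_{ij}$. ∎

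### 3.2 Proof of Proposition 1

The key fact is that $K$ is nearly symmetric when $\kappa$ is small.

**Lemma 2.** *Let $\kappa\ge\kappa(F)$ and $\varepsilon=2\sqrt2\,\kappa<1$. For all $v,v'\in\mathbb R^T$,*
$$\sqrt{1-\varepsilon^2}\;\big|\langle v,Kv'\rangle-\langle v',Kv\rangle\big|\le\varepsilon\big(\langle v,Kv\rangle+\langle v',Kv'\rangle\big).$$

*Proof.* Replace $S_j$ by zero for $j\ge T$, and define $m_j$ from the truncated sequence. This preserves $K$, the monotonicity of $S$, and the inequalities $jS_j\le\kappa m_j$. Let $f(\theta)=\sum_{j\ge0}S_je^{\mathrm ij\theta}$.

Fix $0<|\theta|\le\pi$, and put $\sigma=|\sin(\theta/2)|$ and $n=\lceil1/(\sqrt2\,\sigma)\rceil$. Since $|e^{\mathrm ij\theta}-1|\le2j\sigma$,

$$\Big|\sum_{j<n}S_je^{\mathrm ij\theta}-m_n\Big|\le2\sigma\sum_{j=1}^{n-1}jS_j\le2\sigma(n-1)\kappa m_n\le\sqrt2\,\kappa m_n .$$

A sum of $e^{\mathrm ij\theta}$ over consecutive integers has modulus at most $1/\sigma$. Since $S$ is nonincreasing, summation by parts gives

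$$\Big|\sum_{j\ge n}S_je^{\mathrm ij\theta}\Big|\le\frac{S_n}{\sigma}\le\frac{\kappa m_n}{n\sigma}\le\sqrt2\,\kappa m_n .$$

Hence $|f(\theta)-m_n|\le\varepsilon m_n$. By the Cauchy–Schwarz inequality,

$$\sqrt{1-\varepsilon^2}\,|\operatorname{Im}f(\theta)|+\varepsilon\big(m_n-\operatorname{Re}f(\theta)\big)\le\varepsilon m_n.$$

So $f(\theta)$ lies in the closed convex cone $C=\{\zeta\in\mathbb C:\sqrt{1-\varepsilon^2}\,|\operatorname{Im}\zeta|\le\varepsilon\operatorname{Re}\zeta\}$, which does not depend on $\theta$.

For the complex vector $\zeta=v+\mathrm iv'$, it follows that

$$\zeta^*K\zeta=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\Big|\sum_t\zeta_te^{\mathrm it\theta}\Big|^2d\theta\in C.$$

The real part of $\zeta^*K\zeta$ is $\langle v,Kv\rangle+\langle v',Kv'\rangle$, and its imaginary part is $\langle v,Kv'\rangle-\langle v',Kv\rangle$. ∎

**The prices.** Put $g_i=K_iw_i$, so that $g_{it}=\bar g_{it}+w_{it}$. We check by induction that the policy is well defined, that $(K_ix_i)_t\le c_i$, and that $g_{it}\le1$.

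Suppose that these bounds hold in period $t-1$. Since $S^i$ is nonincreasing, the right side of (1), which we call $a_{it}$, is nonnegative, and $\bar g_{it}\le g_{i,t-1}\le1$. The dual of step 2 minimizes

$$\sum_ir_iw_{it}a_{it}+\max_{x'\in\mathcal P_t}\sum_ir_i(1-\bar g_{it}-w_{it})x'_i$$

over $w_{it}\ge0$. The lowering in step 3 does not increase the first term. It leaves the second unchanged, because a coordinate with a nonpositive coefficient can be set to zero. The multipliers therefore remain optimal, and $g_{it}\le1$. The bound on $(K_ix_i)_t$ is (1).

By linear programming duality, $g$ supports $x$, and $w_{it}>0$ implies $(K_ix_i)_t=c_i$.

**One resource.** Fix $i$, drop it from the notation, and divide $x$ and $y$ by $c_i$. Let $X$, $Y$ and $W$ be the sums of the entries of $x$, $y$ and $w$. These vectors are nonnegative, and each of $Kx$, $Ky$ and $Kw$ is at most $\mathbf 1$. With complementary slackness, this gives

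$$\langle x,Kx\rangle\le X,\quad\langle y,Ky\rangle\le Y,\quad\langle w,Kw\rangle\le W,\quad\langle w,Ky\rangle\le W,\quad\langle w,Kx\rangle=W.\tag{3}$$

Write $P=\langle y,Kw\rangle$, $P'=\langle w,Ky\rangle$ and $Q=\langle x,Kw\rangle$. The contribution of this resource to $\mathsf{LOST}$ is $r_ic_i(P-Q)$.

Apply Lemma 2 with $v=y-(1+\varepsilon)w$ and $v'=\sqrt{1-\varepsilon^2}\,w$. Using (3),

$$(1-\varepsilon^2)(P-P')\le\varepsilon\big(Y-(1+\varepsilon)(P+P')+2(1+\varepsilon)W\big).$$

Divide by $1+\varepsilon$ and rearrange. Since $\varepsilon\le1/2$ and $P'\le W$,

$$P\le\frac{\varepsilon Y}{1+\varepsilon}+(1-2\varepsilon)P'+2\varepsilon W\le W+\frac{\varepsilon Y}{1+\varepsilon}.\tag{4}$$

Now apply Lemma 2 with $v=x-(1-\varepsilon)w$ and the same $v'$. This gives

$$(1-\varepsilon^2)(W-Q)\le\varepsilon\big(X-(1-\varepsilon)(Q+W)+2(1-\varepsilon)W\big)=\varepsilon X+\varepsilon(1-\varepsilon)(W-Q),$$

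and hence

$$W-Q\le\frac{\varepsilon X}{1-\varepsilon}.\tag{5}$$

Add (4) and (5), multiply by $r_ic_i$, and sum over the resources. ∎

### 3.3 Proof of the Left Inequality in Theorem 1(b)

Define $u$ by $Ku=\mathbf 1$. Thus $u_t\in[0,1]$ is the probability that a unit which is matched whenever it is free is matched in period $t$. Put $U_a=u_1+\dots+u_a$. Summing the first $a$ equations gives $a\le m_aU_a$.

Fix $n\ge1$, and let $a=\lfloor(n+1)/2\rfloor$ and $b=n+1-a$. Then $1\le a,b\le n$ and $ab\ge n(n+1)/4$. Take two resources with reward $1$ and inventory $c$, and choose $J\in\{1,2\}$ uniformly. The requests arrive in two phases.

- For $t\le a$, period $t$ has $\lfloor cu_t\rfloor$ requests adjacent to both resources.
- For $t\le b$, period $a+t$ has $\lfloor cu_t\rfloor$ requests adjacent only to $J$.

Assigning each phase to a different resource is a fluid allocation. By Lemma 1, $\mathsf{OPT}\ge(1-o(1))\,c\,(U_a+U_b)$ as $c\to\infty$.

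Consider any online policy. Let $A\le cU_a$ be its expected number of matches in the first phase. Let $x_s$ be its expected number of matches to $J$ in period $s$, averaged also over $J$. The first phase is independent of $J$, so $\sum_{s\le a}x_s=A/2$. Any two periods are at most $n$ apart, so Lemma 1 gives

$$\sum_{s=1}^{t}S_{t-s}x_{a+s}\le c-\frac{S_nA}2\qquad(1\le t\le b).$$

Multiply by $u_{b+1-t}$ and sum over $t$. The coefficient of $x_{a+s}$ becomes $(Ku)_{b+1-s}=1$, so the second phase earns at most $U_b(c-S_nA/2)$. Since $S_nU_b\le(Ku)_b=1$, the total reward is at most

$$cU_b+A\Big(1-\frac{S_nU_b}2\Big)\le c\Big(U_a+U_b-\frac{S_nU_aU_b}2\Big).$$

Letting $c\to\infty$,

$$1-\Gamma(F)\ge\frac{S_n}{2(1/U_a+1/U_b)}\ge\frac{S_n\,ab}{2m_n(n+1)}\ge\frac{nS_n}{8m_n}.$$

Taking the supremum over $n$ completes the proof of Theorem 1. ∎

### 3.4 Proof of Proposition 2

In this proof and that of Proposition 3, each resource announces a supply curve before each period. The next lemma finds prices at which the announced supplies can be allocated.

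**Lemma 3.** *Let $\xi_i:[0,1]\to\mathbb R_+$ be continuous with $\xi_i(0)=0$. There is $g\in[0,1]^N$ such that $(c_i\xi_i(g_i))_i$ belongs to $\mathcal P_t$ and maximizes $\sum_ir_i(1-g_i)x_i$ over $\mathcal P_t$.*

*Proof.* Extend each $\xi_i$ continuously by constants outside $[0,1]$, and define

$$H(g)=\max_{x\in\mathcal P_t}\sum_ir_i(1-g_i)x_i+\sum_ir_ic_i\int_0^{g_i}\xi_i(\theta)\,d\theta .$$

Projecting $g$ onto $[0,1]^N$ does not increase $H$, so $H$ has a global minimizer in the cube. The first term is convex, and its subgradients are the vectors $-(r_ix_i)_i$ with $x$ a maximizer. The second term is continuously differentiable. The first-order condition therefore gives a maximizer with $x_i=c_i\xi_i(g_i)$. ∎

It now suffices to treat one resource, with inventory normalized to one. We need curves $\xi_t$, depending only on $g_1,\dots,g_{t-1}$, such that for every $g\in[0,1]^T$ the quantities $x_t=\xi_t(g_t)$ satisfy

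$$Kx\le\mathbf 1,\tag{6}$$

$$\langle g,x\rangle\ge\sum_t(g_t-\lambda)^+y_t\quad\text{for all }y\ge0\text{ with }Ky\le\mathbf 1.\tag{7}$$

Condition (6) makes the allocation feasible. Condition (7) gives $\langle y-x,g\rangle\le\lambda\sum_ty_t$, and hence $\mathsf{LOST}\le\lambda\,\mathsf{LP}$.

**Claim 1.** *For $p\in(0,1)$,*
$$\lambda(p)=\max_{n\ge1,\ b\in(0,1]^n}\ \Big(\prod_{j=1}^nb_j\Big)\sum_{j=1}^nq^j(1-b_j).\tag{8}$$

*Proof.* Comparing the maximizer $k$ with $k-1$ and $k+1$ gives $q^{k+1}\le L\le q^k$. We may assume $n\ge k$ by appending ones to $b$. The logarithm of the objective is concave. At $b_j=\min(1,L/q^j)$, the sum in (8) equals $\sum_{j\le k}(q^j-L)=L$. The $j$th partial derivative of the logarithm is then $1/b_j-q^j/L$. It vanishes for $j\le k$ and is nonnegative for $j>k$, where $b_j=1$. This point is therefore optimal, and its value is $\lambda(p)$. ∎

By (8), $\lambda(p)$ is nonincreasing in $p$, so each resource may use its own parameter. Fix one resource with parameter $p$, and put $\lambda=\lambda(p)\in(0,1)$ and $h_t=(g_t-\lambda)^+$.

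**The curves.** Define auxiliary random variables by $M_0=0$ and

$$Z_t=\begin{cases}M_{t-1}/q&\text{with probability }q,\\0&\text{with probability }p,\end{cases}\qquad M_t=\max(Z_t,h_t),$$

using independent coins. The policy uses only their distributions, which have at most $t+1$ atoms. It announces

$$\xi_t(g)=\frac{\mathbb E(g-\lambda-Z_t)^+}{g},\qquad\xi_t(0)=0 .$$

These curves are continuous and nondecreasing, so the function $H$ in Lemma 3 is convex. Since $\mathbb EZ_t=\mathbb EM_{t-1}$, we have $g_tx_t=\mathbb EM_t-\mathbb EM_{t-1}$. Thus $\langle g,x\rangle=\mathbb EM_T$.

**Proof of (7).** Put $(Ky)_0=0$. We show by induction that, for all $z\ge0$,

$$\sum_{s\le t}h_sy_s+z\big(1-(Ky)_t\big)\le\mathbb E\max(z,M_t).\tag{9}$$

This is an equality at $t=0$. For $t\ge1$, let $z'=\max(z,h_t)$. Since $(Ky)_t=y_t+q(Ky)_{t-1}\le1$,

$$h_ty_t+z\big(1-(Ky)_t\big)\le pz'+qz'\big(1-(Ky)_{t-1}\big).$$

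By the induction hypothesis at $qz'$, the left side of (9) is at most

$$pz'+\mathbb E\max(qz',M_{t-1})=\mathbb E\max(z',Z_t)=\mathbb E\max(z,M_t).$$

Taking $t=T$ and $z=0$ in (9) proves (7).

**Proof of (6).** For $h\in[0,1-\lambda]$, define

$$\Psi(h)=\sup\Big\{\sum_{j=0}^nq^j(1-b_j):\ n\ge0,\ b_j\in(0,1],\ \prod_{j=0}^nb_j=\frac\lambda{\lambda+h}\Big\},$$

and let $\Psi(h)=\Psi(1-\lambda)$ for larger $h$. Then $\Psi(0)=0$, and $\Psi$ is nondecreasing, as one sees by decreasing $b_0$. If $\prod_{j=0}^nb_j=\lambda$, then (8) gives $\sum_{j=1}^nq^j(1-b_j)\le b_0$. Hence $\Psi\le1$.

Placing the factor $(\lambda+z)/(\lambda+h)$ at the front of a sequence feasible for $z$ shows that

$$\Psi(h)\ge\frac{h-z}{\lambda+h}+q\Psi(z)\qquad(0\le z\le h\le1-\lambda).\tag{10}$$

It follows that, for all $z\ge0$ and $h\in[0,1-\lambda]$,

$$q\Psi(z)+\frac{ph+(qh-z)^+}{\lambda+h}\le p\Psi(h)+q\Psi\big(\max(h,z/q)\big).\tag{11}$$

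Indeed, if $z\le qh$, then (11) is (10). If $z>qh$, it follows from $\Psi(z)\le\Psi(z/q)$ and from the case $z=0$ of (10).

Set $z=M_{t-1}$ and $h=h_t$ in (11), and take expectations. This gives

$$q\,\mathbb E\Psi(M_{t-1})+x_t\le\mathbb E\Psi(M_t).$$

By induction, $(Kx)_t\le\mathbb E\Psi(M_t)\le1$. ∎

### 3.5 Completing the Proof of Theorem 2

**Optimality.** Fix rational $b_1,\dots,b_n\in(0,1]$. Take $N$ resources with reward $1$ and inventory $c$. Let $R_n$ be the set of all resources, and let $R_{j-1}$ be a uniformly random subset of $R_j$ of size $b_j|R_j|$. Choose $N$ so that all these sizes are integers.

For $j=n,\dots,1$, period $n+1-j$ has $c(1-b_j)|R_j|$ requests adjacent to $R_j$. Period $n+1$ has $c|R_0|$ requests adjacent to $R_0$. The clairvoyant serves all $cN$ requests by using $R_j\setminus R_{j-1}$ in period $n+1-j$ and $R_0$ last.

Let $A_j\le c(1-b_j)|R_j|$ be the expected number of matches of an online policy in period $n+1-j$. Given the history through that period, $R_0$ is a uniform subset of $R_j$. The expected number of units of $R_0$ that are unavailable in the last period is therefore $\sum_jq^jA_j|R_0|/|R_j|$. The expected reward is at most

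$$c|R_0|+\sum_{j=1}^nA_j\Big(1-q^j\frac{|R_0|}{|R_j|}\Big)\le cN-c|R_0|\sum_{j=1}^nq^j(1-b_j).$$

Since $|R_0|/N=\prod_jb_j$, Claim 1 and continuity give $\Gamma_c(\mathrm{Geometric}(p))\le1-\lambda(p)$ for every $c$.

**The expansion.** Put $\beta=-\ln q=p+O(p^2)$, and write $L=q^\nu$ with $\nu\in[k,k+1]$. The identity $\sum_{j\le k}(q^j-L)=L$ becomes

$$\sum_{j=1}^k\big(e^{\beta(\nu-j)}-1\big)=1 .$$

Let $B=\sum_{j=1}^k(\nu-j)=\nu^2/2+O(\nu)$. The identity implies $\beta B\le1$, so $\nu=O(\beta^{-1/2})$. Taylor expansion then gives $\beta B+\beta^2\nu^3/6=1+O(\beta)$. Hence $\nu=\sqrt{2/\beta}+O(1)$ and $\beta B=1-\beta\nu/3+O(\beta)$. Therefore

$$\ln\lambda(p)=-\beta\nu-\beta B=-1-\tfrac23\sqrt{2p}+O(p).$$

Exponentiating gives the stated expansion. ∎

### 3.6 Proof of Proposition 3

We construct curves satisfying (6) and (7) for some $\lambda\in(0,1/e)$. For each level $\theta\in[\lambda,1]$, define

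$$a_t^\theta=1-\sum_{s<t}S_{t-s}v_s^\theta,\qquad v_t^\theta=a_t^\theta\,\mathbf 1\{g_t\ge\theta\}.$$

Thus $v^\theta$ uses all its available inventory whenever the price reaches $\theta$. By induction, $0\le v_t^\theta\le1$ and $Kv^\theta\le\mathbf 1$. Announce $\xi_t(g)=g^{-1}\int_\lambda^ga_t^\theta\,d\theta$ for $g>\lambda$, and zero otherwise. Then $g_tx_t=\int_\lambda^1v_t^\theta\,d\theta$.

**Proof of (7).** Fix $\theta$. Let $Y_t=\sum_{s\le t}y_s\mathbf 1\{g_s\ge\theta\}$ and $V_t=\sum_{s\le t}v_s^\theta$, both zero for $t\le0$. We claim that $Y_t\le V_t$. If $g_t<\theta$, neither changes in period $t$. Otherwise, $(Ky)_t\le1$, the induction hypothesis and $(Kv^\theta)_t=1$ give

$$Y_t\le1+\mathbb EY_{t-D}\le1+\mathbb EV_{t-D}=V_t .$$

Integrating $Y_T\le V_T$ over $\theta\in[\lambda,1]$ proves (7).

**Proof of (6).** Since the mean is finite, there is $n\ge1$ with $\sum_{j\ge n}S_j\le1/2$. We have

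$$(Kx)_t=\int_\lambda^1\ \sum_{s\le t:\,g_s\ge\theta}\frac{S_{t-s}v_s^\theta}{g_s}\,d\theta .$$

The numerators sum to at most $1$, and those with $s\le t-n$ sum to at most $1/2$. Let $\varphi(\theta)$ be the largest value of $1/g_s$ over periods $t-n<s\le t$ with $g_s\ge\theta$, or zero if there is none. Since $\varphi(\theta)\le1/\theta$, the integrand is at most $(1/\theta+\varphi(\theta))/2$.

List the prices of these last periods that exceed $\lambda$ as $\gamma_1\le\dots\le\gamma_\ell$, where $\ell\le n$, and put $\gamma_0=\lambda$. The ratios $\gamma_{j-1}/\gamma_j$ have product at least $\lambda$. Padding them with ones and applying the AM–GM inequality gives

$$\int_\lambda^1\varphi(\theta)\,d\theta=\sum_{j=1}^\ell\Big(1-\frac{\gamma_{j-1}}{\gamma_j}\Big)\le n\big(1-\lambda^{1/n}\big).$$

Consequently,

$$(Kx)_t\le\tfrac12\ln(1/\lambda)+\tfrac12\,n\big(1-\lambda^{1/n}\big).$$

The right side is strictly less than $1$ at $\lambda=1/e$. By continuity, it is at most $1$ for some $\lambda<1/e$ that depends only on $n$. ∎

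### 3.7 Proof of Theorem 4

**Part (a).** Assume that $\mu<\infty$, and run $\mathsf{Greedy}$ and the clairvoyant independently. Let $B_{it}$ be the number of units of $i$ unavailable to $\mathsf{Greedy}$ at the start of period $t$. Deleting at most $B_{it}$ matches to each $i$ makes the clairvoyant's period-$t$ matching feasible for $\mathsf{Greedy}$. Each match of $\mathsf{Greedy}$ contributes to at most $D-1$ of these counts. Hence

$$\mathsf{OPT}\le\mathsf{Greedy}+\mathbb E\sum_{i,t}r_iB_{it}\le\mathsf{Greedy}+(\mu-1)\,\mathsf{Greedy}.$$

**A common construction.** The other parts use one main resource with reward $1$. A *rigid* request is adjacent only to it. A *flexible* request is also adjacent to a private resource with reward $1-\delta$ and the same inventory. $\mathsf{Greedy}$ serves every flexible request and prefers the main resource. We compare it with a policy that sends flexible requests to their private resources. We let $\delta\downarrow0$ and omit it from the formulas.

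The horizon is independent of everything else, with $\Pr(T\ge t)=\rho^{t-1}$ for some $\rho\in(0,1)$. All expected rewards below are multiplied by $1-\rho$. Put $M=\sum_{j\ge0}S_j\rho^j$, so that $M\uparrow\mu$ as $\rho\uparrow1$.

Suppose that one unit is offered a request independently with probability $\nu$ in each period and accepts whenever it is free. Its match probabilities satisfy $x_t=\nu(1-\sum_{s<t}S_{t-s}x_s)$. Multiplying by $\rho^{t-1}$ and summing shows that its normalized reward is

$$R(\nu)=\frac{\nu}{1+\nu(M-1)}.$$

**Part (b).** Give the main resource $c$ units, and let $u$ be as in Section 3.3. Independently for each $t$, with probability $\beta$ the batch consists of $c$ rigid requests. Otherwise it consists of $\lfloor cu_t\rfloor$ flexible requests.

Fix $T$ and the batch types, and let $c\to\infty$. By induction on $t$ and the law of large numbers, $\mathsf{Greedy}$ starts period $t$ with $cu_t+o(c)$ free main units, in probability. It matches all but $o(c)$ of them and uses $o(c)$ private units. Its reward divided by $c$ is at most $T$, so dominated convergence shows that its normalized expected reward is $cR(1)+o(c)$.

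The comparison policy uses all free main units in rigid periods. It earns $c(1-\beta)R(1)+cR(\beta)-o(c)$. With $\beta=1/(1+\sqrt M)$, we obtain

$$G(F)\le\frac{R(1)}{(1-\beta)R(1)+R(\beta)}=\frac{1+M^{-1/2}}2 .$$

Now let $\rho\uparrow1$. The second statement follows from part (a) and the inequality $1-1/\mu\le2(1-\mu^{-1/2})$.

**Part (c).** Give the main resource one unit, and put $\nu=1/(2M)$. Each period independently has one flexible request with probability $\nu$, one rigid request with probability $\nu$, and no request otherwise.

In expectation, half of the matches of $\mathsf{Greedy}$ to the main resource are rigid, so it earns $\nu+R(2\nu)/2$. The comparison policy earns $\nu+R(\nu)$. With $a=\nu(M-1)=(1-1/M)/2\le1/2$, the ratio is

$$1-\frac{a}{(1+2a)(2+a)}\le1-\frac a5 .$$

Letting $\rho\uparrow1$ proves the claim.

**Part (d).** Give the main resource $c$ units. Let $x$ be the single-unit sequence above for $\nu=1/(2c)$, so that $cx_t\le1/2$ and $Kx\le\mathbf 1$. Period $t$ independently has one flexible request with probability $cx_t$, one rigid request with probability $cx_t$, and no request otherwise.

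Run $\mathsf{Greedy}$ on the infinite request sequence, and let $\chi_t$ be the probability that it matches the main resource in period $t$. Lemma 1 gives $(K\chi)_t\le c$ for all $t$. Multiplying by $\rho^{t-1}$ and summing gives $(1-\rho)\sum_t\rho^{t-1}\chi_t\le c/M$. Half of these matches are rigid in expectation, so $\mathsf{Greedy}$ earns at most $cR(\nu)+c/(2M)$.

The comparison policy proposes each rigid request to the main resource with probability $1-\eta_c/2$. Proposals then occur independently across periods, with probabilities $(1-\eta_c/2)cx_t$. The proof of Lemma 1 applies, and the policy earns at least $(2-\eta_c)cR(\nu)$ in total.

Since $\mu=\infty$, we have $MR(\nu)\to1$ as $\rho\uparrow1$. The limiting ratio is therefore at most $3/(4-2\eta_c)$. ∎

## 4. Conclusion and Future Directions

With large inventories and batched arrivals, the unavoidable loss in online matching of reusable resources is of order $\kappa(F)$ for every usage distribution $F$. Pricing each resource by its own past scarcity attains this order. $\mathsf{Greedy}$ is nearly optimal only under the stronger condition that the mean duration is close to one period.

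Several questions remain. The constants in Theorem 1 are far apart, and its guarantee improves on $1-1/e$ only when $\kappa$ is below about $0.065$. We do not know exactly which infinite-mean distributions have $\Gamma(F)>1-1/e$. Our policies need to know the usage distributions, and it would be useful to remove this requirement. Finally, we do not determine the optimal loss with unit inventories, where the rounding in Lemma 1 gives no guarantee.
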